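# From short records to moments: sensitivity exponents under stationary Gaussian input

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of a linear system of order $n$ can generically be computed from $3n+1$ input-output samples, without knowledge of the initial state. We determine how strongly any such computation must amplify small output errors. The system is single-input single-output and minimal, with a fixed stability margin. It is observed in stationary operation under a white, or moderately coloured, Gaussian input at times $0,\dots,T$, where $3n\le T=O(n)$. With high probability, the least first-order amplification at every point on or outside the unit circle is given by a Chebyshev problem weighted by the cube of the denominator, up to a factor $\exp(O(\sqrt n\log^2n))$. A threshold follows. The amplification is subexponential in $n$ at all frequencies if $T$ is at least three times the peak group delay of the poles. It is exponential at some frequency if $T$ falls short of that value by a fixed fraction of $n$.

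## 1 Introduction

Interpolatory model reduction replaces a high-order system by a small one that has the same moments, that is, the same transfer function values and derivatives at selected points [3]. When no model is available, the moments have to come from data. Burohman, Besselink, Scherpen and Camlibel [5] characterized when a noise-free trajectory determines a moment, and obtained that moment from one linear equation. For a generic input, $3n+1$ samples determine all moments. This is also the length of the shortest identification experiment [6].

Rank conditions do not distinguish a moment that is well determined from one that is barely determined. This paper asks at which frequencies a short record determines the moments well, and how long the record must be to do so at all frequencies.

Earlier work on accuracy falls into three groups. The first is numerical. Ackermann and Gugercin [1,2] observed that the equation of [5] can be extremely ill-conditioned for Gaussian inputs with $T=3n$, and improved it by orthogonalization and scaling. Their condition numbers belong to particular linear equations, rather than to the map from data to moments. The second group consists of the variance formulas of system identification [11,12], in which the record length tends to infinity first. The third contains lower bounds showing that the poles of high-order systems are hard to estimate [10,14]. These do not settle the question for moments, since very different poles can give almost the same frequency response.

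Here the record length is proportional to the order, and the bounds apply to all differentiable methods that are exact on noise-free data. Let $G=Q/P$ be the transfer function, and let $\kappa_T(\sigma)$ be the least first-order amplification of output errors in $G(\sigma)$. We make three contributions.

First, we express $\kappa_T(\sigma)$ through the auxiliary vector in the equation of [5].

Second, we evaluate it for minimal systems with a fixed stability margin and stationary Gaussian data with $3n\le T=O(n)$, as specified in Assumption 1. For large $n$, with probability at least $1-1/n$,

$$
\kappa_T(\sigma)^2=e^{O(\sqrt n\log^2n)}\;|\sigma|^T\min_{\deg S\le T-3n}\frac{\max_{|z|=1}|P(z)^3S(z)|}{|P(\sigma)^3S(\sigma)|}\qquad\text{for all }|\sigma|\ge1 .
$$

Finally, we derive a threshold under the same assumption. With $a_1,\dots,a_n$ the poles, let

$$
\nu(z)=\sum_{j=1}^n\frac{1-|a_j|^2}{|z-a_j|^2},\qquad |z|=1. \tag{1}
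$$

This is the group delay of the all-pass filter with denominator $P$, and it also appears in the variance formulas of [12]. Its mean is $n$. Informativity therefore holds once $T$ is three times the *mean* of $\nu$. Subexponential amplification at all frequencies requires, up to $o(n)$, three times its *maximum*.

The proof requires two-sided bounds on the inverse of a Hankel matrix with strongly correlated random entries. We obtain them by locating the zeros of a random Padé denominator. Clustering of such zeros near the unit circle is known as the Froissart phenomenon; see [4] for experiments and [9] for rigorous results. We borrow equilibrium measures and Fekete points from weighted potential theory [13], and a smoothing argument from the theory of Coulomb gases [7].

Section 2 states the problem, and Section 3 relates it to the equation of [5]. Sections 4 and 5 treat the Chebyshev problem and the Hankel matrix. Section 6 contains the main results and an example, and Section 7 concludes.

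## 2 Problem formulation

Consider the discrete-time system

$$
P(z)y_t=Q(z)u_t, \tag{2}
$$

where $z$ is the forward shift, $P$ and $Q$ are real, $P$ is monic of degree $n$, and $\deg Q\le n$. The order is known. The coefficients and the initial state are unknown. The data are $U=(u_0,\dots,u_T)$ and $Y=(y_0,\dots,y_T)$. We fix $0<\rho<1$ and $A\ge3$, and assume the following throughout.

**Assumption 1.**

1. $P$ and $Q$ are coprime, and all roots of $P$ have modulus at most $\rho$.
2. The input is a real, zero-mean, stationary Gaussian process whose spectral density $\varphi$ satisfies $n^{-A}\le\varphi\le n^A$. The output is the stationary response.
3. $3n\le T\le An$.

White noise is the case $\varphi=1$.

### 2.1 Sensitivity of a moment

Let $\beta\in\mathbb R^{3n+1}$ collect the free coefficients of $P,Q$ and the initial values $y_0,\dots,y_{n-1}$. For fixed $U$, equation (2) gives the output record $Y(\beta)$. Let $J$ be its Jacobian at the true $\beta$, and let $\nabla G(\sigma)$ be the row gradient of the moment $G(\sigma)$ with respect to $\beta$.

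**Definition 2.** For $P(\sigma)\ne0$, the *sensitivity of the moment at $\sigma$* is

$$
\kappa_T(\sigma)=\min\{\|\alpha\|_2:\ \alpha\in\mathbb C^{1\times(T+1)},\ \alpha J=\nabla G(\sigma)\}.
$$

**Remark 3.** Suppose that a method is differentiable in $Y$ and returns the exact moment from $Y(\beta)$ for all $\beta$ near the true value. By the chain rule, its gradient $\alpha$ satisfies $\alpha J=\nabla G(\sigma)$, so $\|\alpha\|_2\ge\kappa_T(\sigma)$. When $J$ has full column rank, a local least-squares fit of $\beta$ attains equality, and

$$\kappa_T(\sigma)^2=\nabla G(\sigma)(J^\top J)^{-1}\nabla G(\sigma)^*.$$

This is the Cramér–Rao bound for $G(\sigma)$ under white Gaussian output noise of unit variance.

### 2.2 Sensitivity problem for Gaussian data

The sensitivity depends on the data and is therefore random. We study two problems.

**Problem 1.** Determine $\log\kappa_T(\sigma)$ for $|\sigma|\ge1$, up to an error $o(n)$.

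**Problem 2.** Determine the record length at which the sensitivity becomes subexponential at all frequencies.

We use the following notation. The complex polynomials of degree at most $d$ form the space $\mathcal P_d$, and we identify them with their coefficient vectors. The unit circle is $\mathbb T$, its normalized arc length is $m$, and the norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ of functions refer to $(\mathbb T,m)$. We put

$$N=2n,\qquad k=T-3n,\qquad E_n=\sqrt n\log^2n .$$

Positive constants $c,C$ depend only on $\rho,A$ and may change between occurrences. The order $n$ is assumed large in terms of $\rho,A$. We write $X\lesssim X'$ for $X\le e^{CE_n}X'$.

## 3 Sensitivity and the informativity equation

Let $H_n(U)$ and $H_n(Y)$ be the Hankel matrices of the data with $n+1$ rows, and let $\gamma_n(z)=(1,z,\dots,z^n)^\top$. In [5], the moment $M_0$ is obtained by solving

$$
H_n(U)\xi=\gamma_n(\sigma),\qquad H_n(Y)\xi=M_0\gamma_n(\sigma). \tag{3}
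$$

We show that the auxiliary vector $\xi\in\mathcal P_{T-n}$ carries the sensitivity.

Let $v$ be the stationary solution of $P(z)v=u$, so that $y=Q(z)v$. Define a linear functional on polynomials by $L(z^t)=v_t$. Then

$$
u_t=L(z^tP),\qquad y_t=L(z^tQ),\qquad \mathbb E|L(f)|^2=\int|f/P|^2\varphi\,dm. \tag{4}
$$

By coprimeness, the map $(\delta P,\delta Q)\mapsto D=P\,\delta Q-Q\,\delta P$ is a bijection from $\mathcal P_{n-1}\times\mathcal P_n$ to $\mathcal P_N$.

**Lemma 4.** *Let $P(\sigma)\neq0$ and $M_0=G(\sigma)$. Then $\xi\in\mathcal P_{T-n}$ solves (3) if and only if*

$$
L(D\xi)=D(\sigma)/P(\sigma)\qquad\text{for all }D\in\mathcal P_N. \tag{5}
$$

**Proof.** By (4), the rows of (3) are the instances $D=z^iP$ and $D=z^iQ$, $0\le i\le n$, of (5). These polynomials span $\mathcal P_N$. ∎

**Theorem 5.** *Almost surely, $J$ has full column rank and, whenever $P(\sigma)\ne0$,*

$$
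\kappa_T(\sigma)=\min\left\{\frac{\|P\xi\|_2}{|P(\sigma)|}:\ \xi\in\mathcal P_{T-n}\text{ satisfies (5)}\right\}. \tag{6}
$$

*In particular, $\kappa_T(\sigma)$ is nonincreasing in $T$.*

**Proof.** Linearizing (2) and $G=Q/P$ gives

$$
(P(z)\delta y)_t=L(z^tD)\quad(0\le t\le T-n),\qquad \delta G(\sigma)=D(\sigma)/P(\sigma)^2,
$$

where $D$ and $\delta y_0,\dots,\delta y_{n-1}$ are free. By (4), every finite segment of $v$ has a density. Hence $[v_{i+j}]_{i,j=0}^N$ is almost surely nonsingular. Since $T-n\ge N$, the equation $\delta y=0$ forces $D=0$, and $J$ is injective.

Suppose that $\alpha J=\nabla G(\sigma)$. Taking $D=0$ shows that $\alpha$ annihilates all solutions of $P(z)\delta y=0$. Thus $\alpha=P\xi/P(\sigma)$ for some $\xi\in\mathcal P_{T-n}$. For any $\alpha$ of this form, $\alpha\,\delta y=L(D\xi)/P(\sigma)$. Therefore $\alpha J=\nabla G(\sigma)$ is equivalent to (5). ∎

## 4 A weighted Chebyshev problem

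For $|\sigma|\ge1$, define

$$
\Lambda_T(\sigma)=|\sigma|^T\min_{S\in\mathcal P_k,\ S(\sigma)\neq0}\frac{\|P^3S\|_\infty}{|P(\sigma)^3S(\sigma)|}. \tag{7}
$$

We describe $\Lambda_T$ by logarithmic potentials, following [13]. For a measure $\mu$, write

$$p_\mu(z)=\int\log|z-w|\,d\mu(w),\qquad \|f\|_\mu=\|fe^{-p_\mu}\|_\infty .$$

Let $\omega=\nu m$. This measure has mass $n$, and $cn\le\nu\le Cn$. Poisson's formula gives $p_m(z)=\log^+|z|$, and $p_\omega(z)=\log|P(z)|$ for $|z|\ge1$.

A measure $\mu$ on $\mathbb T$ is *admissible* if it is invariant under conjugation and $0\le\mu\le Tm+\omega$. A set *avoids* a polynomial if its distance to every zero is at least $N^{-4}$. For a nonzero polynomial of degree at most $CN$, every segment of length $1/N$ contains an avoiding point. Likewise, every interval of radii of length $1/N$ yields an avoiding circle with a prescribed centre. Appendix A collects the elementary facts about admissible measures that we need.

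**Lemma 6.** *There is an admissible measure $\lambda\le Tm$ of mass $k$ such that, with*

$$
h=p_\lambda+3p_\omega-Tp_m,\qquad F=\max_{\mathbb C}h,\qquad\Gamma=\{z\in\mathbb T:h(z)=F\},
$$

*the set $\Gamma$ is nonempty and contains the support of $\lambda$.*

**Proof.** For any candidate $\lambda$, the function $h$ is the potential of $\eta=\lambda+3\omega-Tm$, which has mass zero. Thus $h$ is continuous, and harmonic off $\mathbb T$, including at infinity. Its maximum is attained on $\mathbb T$. This settles the case $k=0$. We also record Jensen's formula,

$$
\int h(x+rw)\,dm(w)=h(x)+\int\log^+\frac r{|x-w|}\,d\eta(w). \tag{8}
$$

For $k>0$, maximize $\int(p_\lambda+6p_\omega)\,d\lambda$ over conjugation-invariant densities with values in $[0,T]$ and mass $k$. This set is convex and weakly compact in $L^2(m)$, and the logarithmic kernel defines a compact operator. Hence a maximizer $\lambda$ exists.

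By first-order optimality, $\lambda$ also maximizes $\lambda'\mapsto\int h\,d\lambda'$ over the same set. So there is a level $F'$ such that its density is $T$ almost everywhere on $\{h>F'\}$ and $0$ almost everywhere on $\{h<F'\}$.

If $F>F'$, then $\eta=3\omega$ near any $x\in\Gamma$. For small $r$, the left side of (8) then exceeds $F$, which is impossible. Thus $F\le F'$, and $\operatorname{supp}\lambda\subset\{z\in\mathbb T:h(z)\ge F'\}\subset\Gamma$. ∎

**Lemma 7.** *Let $\lambda$ be any measure as in Lemma 6, and let $|\sigma|\ge1$. Then:*

1. *$\Lambda_T(\sigma)\ge e^{F-h(\sigma)}$.*
2. *$\Lambda_T(\sigma)\le N^Ce^{F-h(\sigma)}$ if $k$ is even.*
3. *$\Lambda_{T+1}(\sigma)\le\Lambda_T(\sigma)\le N^C\Lambda_{T+1}(\sigma)$.*

**Proof.** Let $S\in\mathcal P_k$ with $\|P^3S\|_\infty=1$. The function $\log|S|-p_\lambda$ is at most $-F$ on $\Gamma$, subharmonic off $\Gamma$, and bounded above at infinity. By the maximum principle it is at most $-F$ everywhere, which gives statement 1.

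For statement 2, insert into (7) the polynomial that Lemma A.2 associates with $\lambda$.

The first inequality in statement 3 follows by multiplying $S$ by $z$. For the second, let $S$ be optimal for $T+1$. There is nothing to prove if $S$ is constant. Otherwise write $S=(z-s)S_1$. Divide $P^3S$ by $z-s$, starting from the highest coefficient if $|s|\le1$ and from the lowest if $|s|>1$. This gives

$$\|P^3S_1\|_\infty\le(T+2)^2\|P^3S\|_\infty/\max(1,|s|).$$

Since $|S(\sigma)|\le2|\sigma|\max(1,|s|)|S_1(\sigma)|$, the claim follows. ∎

## 5 The inverse of a filtered Hankel matrix

In this section $k$ is even. Fix $\lambda$ as in Lemma 6, and let $S$ be the real polynomial of degree $k$ that Lemma A.2 associates with it. Define

$$
\tau=\tfrac12(Tm+\omega-\lambda),\qquad W=e^{p_\tau},\qquad \ell(f)=L(Sf).
$$

The measure $\tau$ is admissible, has mass $N$, and satisfies $\tau\ge\omega/2\ge cNm$. On $\mathbb T$ we have $W^2=|P|e^{-p_\lambda}$. Hence (4) and Lemma A.2 give, for every polynomial $f$,

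$$
N^{-C}\|f/W^2\|_2^2\le\mathbb E|\ell(f)|^2\le N^C\|f/W^2\|_2^2. \tag{9}
$$

Put $\ell_t=\ell(z^t)$. Almost surely, all matrices $\mathsf H_j=[\ell_{s+t}]_{s,t=0}^{j-1}$ are nonsingular. In particular, there is a unique monic $\Delta$ of degree $N$ with $\ell(z^j\Delta)=0$ for $0\le j<N$. We first locate the zeros of $\Delta$, and then use them to estimate $\mathsf H_{N+1}^{-1}$.

### 5.1 Location of the zeros

For $\mathbf z\in\mathbb C^N$, let $V(\mathbf z)=\prod_{i<j}|z_i-z_j|$. Let $\mu_{\mathbf z}$ be the sum of the uniform probability measures on the circles with centres $z_i$ and radii $r_i=N^{-4}(1+|z_i|)$. The standard energy identity for measures of mass zero reads

$$
\mathcal E(\mathbf z):=-\int p_{\mu_{\mathbf z}-\tau}\,d(\mu_{\mathbf z}-\tau)=\frac1{2\pi}\|\nabla p_{\mu_{\mathbf z}-\tau}\|^2_{L^2(\mathbb C)}\ge0. \tag{10}
$$

The same identity for $\tau-Nm$ shows that $I:=\int p_\tau\,d\tau\le0$.

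**Lemma 8.** *For all $\mathbf z\in\mathbb C^N$,*

$$
\frac{V(\mathbf z)}{\prod_iW(z_i)}\le N^{CN}e^{-I/2-\mathcal E(\mathbf z)/2}\prod_i(1+|z_i|)^{-1/2}.
$$

**Proof.** The mean of $\log|\cdot-w|$ over the $i$th circle is $\log\max(r_i,|z_i-w|)$. Therefore

$$\int p_{\mu_{\mathbf z}}\,d\mu_{\mathbf z}\ge2\log V(\mathbf z)+\sum_i\log r_i.$$

The mean of $p_\tau$ over that circle exceeds $p_\tau(z_i)$ by $\int\log^+(r_i/|z_i-w|)\,d\tau(w)$. This is zero if $|z_i|\ge2$, and at most $CNr_i\le C$ otherwise. Inserting both estimates into

$$-\mathcal E=\int p_{\mu_{\mathbf z}}\,d\mu_{\mathbf z}-2\int p_\tau\,d\mu_{\mathbf z}+I$$

proves the lemma. ∎

**Proposition 9.** *With probability at least $1-N^{-N}$, the zeros $z_1,\dots,z_N$ of $\Delta$ satisfy*

$$
\Big|\sum_if(z_i)-\int f\,d\tau\Big|\le C\sqrt{N\log N}\,\|\nabla f\|_{L^2(\mathbb C)}+1 \tag{11}
$$

*for all real Lipschitz functions $f$ with $|\nabla f(w)|\le N^2(1+|w|)^{-2}$.*

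**Proof.** For $d\in\mathbb R^N$, let $\Delta_d$ be the monic polynomial with lower coefficients $d$, and let $\mathbf z$ be its zeros. Put $X_d=(\ell(z^j\Delta_d))_{j<N}$, with covariance matrix $\Sigma_d$.

The vector $X_d$ depends on $\ell_N,\dots,\ell_{2N-1}$ through a unit triangular matrix, and its Jacobian with respect to $d$ is $\mathsf H_N$. Use the equation $X_d=0$ to change variables from $(\ell_0,\dots,\ell_{2N-1})$ to $(\ell_0,\dots,\ell_{N-1},d)$. This gives the Kac–Rice formula for the density of the coefficients of $\Delta$:

$$
\pi_\Delta(d)=(2\pi)^{-N/2}(\det\Sigma_d)^{-1/2}\;\mathbb E\big[|\det\mathsf H_N|\ \big|\ X_d=0\big]. \tag{12}
$$

*The covariance.* The matrix $\Sigma_d$ is Toeplitz, with symbol $q=|\Delta_dS/P|^2\varphi\ge N^{-C}|\Delta_d|^2/W^4$. Heine's formula gives

$$
\det\Sigma_d=\frac1{N!}\int_{\mathbb T^N}V(\mathbf x)^2\prod_jq(x_j)\,dm(x_j).
$$

Use $m\ge c\,\tau/N$, and then Jensen's inequality for the probability measure $(\tau/N)^{\otimes N}$. Since $I\le0$,

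$$
\det\Sigma_d\ge N^{-CN}\exp\Big(\tfrac{N-1}NI+2\sum_ip_\tau(z_i)-4I\Big)\ge N^{-CN}e^{-3I}\prod_iW(z_i)^2. \tag{13}
$$

*The Hankel determinant.* Let $\mathbf x\in\mathbb T^N$ maximize $V(\mathbf x)/\prod_jW(x_j)$. Let $e_j\in\mathcal P_{N-1}$ equal $W(x_j)$ at $x_j$ and vanish at the other nodes. Maximality implies $|e_j|\le W$ on $\mathbb T$. By Lemma 8, the coefficient matrix of the $e_j$ has a determinant of modulus

$$\prod_jW(x_j)\big/V(\mathbf x)\ge N^{-CN}e^{I/2}.$$

By Jensen's formula there is $\zeta\in\mathbb T$ with $|\Delta_d(\zeta)|\ge\prod_i\max(1,|z_i|)$. When $X_d=0$, the matrix $[\ell_{s+t+1}]$ equals $\mathsf H_N$ times the companion matrix of $\Delta_d$. Thus $\det[\ell((\zeta-z)z^{s+t})]=\Delta_d(\zeta)\det\mathsf H_N$. Passing to the basis $e_j$ gives

$$
|\det\mathsf H_N|\prod_i(1+|z_i|)\le N^{CN}e^{-I}\big|\det[\ell((\zeta-z)e_ie_j)]\big|. \tag{14}
$$

By (9), the entries on the right are centred Gaussian variables with second moments at most $N^C$. This remains true after conditioning on $X_d=0$. Expanding the determinant and applying Hölder's inequality bounds the conditional mean of its modulus by $N^{CN}$.

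*Integration.* Combining (12)–(14) with Lemma 8 yields

$$
\pi_\Delta(d)V(\mathbf z)\le N^{CN}e^{-\mathcal E(\mathbf z)/2}\prod_i(1+|z_i|)^{-3/2}.
$$

On the set of polynomials with $s$ conjugate pairs of nonreal zeros, take as coordinates the real zeros and the zeros in the upper half-plane. The Jacobian is $2^sV(\mathbf z)$. The function $(1+|z|)^{-3/2}$ is integrable on the line, and its square is integrable on the plane. Summing over $s$ gives $\mathbb Ee^{\mathcal E/2}\le N^{CN}$. By Markov's inequality, $\mathcal E\le CN\log N$ with probability at least $1-N^{-N}$.

Finally, integration by parts and (10) give

$$\Big|\int f\,d(\mu_{\mathbf z}-\tau)\Big|\le\sqrt{\mathcal E/2\pi}\,\|\nabla f\|_{L^2(\mathbb C)}.$$

The gradient bound gives $|\int f\,d\mu_{\mathbf z}-\sum_if(z_i)|\le4/N$, and (11) follows. ∎

**Remark 10.** For $T=3n$ we have $\ell=L$, and $\Delta$ has a meaning in the terms of [5]. The systems $(P+\delta P,Q+\delta Q)$ that explain the first $3n$ samples are those for which $P\,\delta Q-Q\,\delta P$ is a scalar multiple of $\Delta$. Away from the poles, the zeros of $\Delta$ are therefore exactly the points at which the data are informative for interpolation one sample before identification.

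### 5.2 Bounds on the inverse

Define the symmetric kernel $K(z,x)=\gamma_N(z)^\top\mathsf H_{N+1}^{-1}\gamma_N(x)$. It satisfies

$$
\ell(fK(\cdot,x))=f(x)\qquad(f\in\mathcal P_N). \tag{15}
$$

Fix $x_*\in\Gamma$, and put $\delta=N^{-1/2}\log N$.

**Proposition 11.** *With probability at least $1-CN^{-2}$,*

$$
|L(f)|\le N^C\|f/P\|_2\qquad(f\in\mathcal P_{T+n}), \tag{16}
$$

$$
|K(z,x)|\lesssim W(z)W(x)\qquad(z,x\in\mathbb C), \tag{17}
$$

*and there are points $x_1,x_2$ within distance $\delta$ of $x_*$ such that*

$$
\max_{i=1,2}\frac{|K(\sigma,x_i)|}{W(x_i)}\gtrsim W(\sigma)\qquad(\sigma\in\mathbb C). \tag{18}
$$

**Proof.** *Step 1: Gaussian estimates.* Write $(v_0,\dots,v_{T+n})$ as a linear image of a standard Gaussian vector of the same dimension. That vector has norm at most $N^2$, except with probability $CN^{-3}$. The Cauchy–Schwarz inequality and (4) then give (16).

Similarly, write $\ell=\sum_{j=0}^{2N}g_j\ell^{(j)}$ on $\mathcal P_{2N}$, with independent standard Gaussians $g_j$ and deterministic functionals $\ell^{(j)}$. For $K_0(z)=K(z,z)$, Jacobi's formula gives

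$$
\frac{\partial}{\partial g_j}\log|\det\mathsf H_{N+1}|=\ell^{(j)}(K_0).
$$

With the other variables fixed, the determinant is almost surely a nonzero polynomial in $g_j$ of degree at most $N+1$. Its logarithmic derivative has modulus at most $(N+1)N^4$, unless $g_j$ is within $N^{-4}$ of a root. By a union bound, this estimate holds for all $j$, except with probability $CN^{-2}$.

The quadratic form $\sum_j|\ell^{(j)}(f)|^2$ is the one in (9). Hence $\|K_0/W^2\|_2\le N^C$, and Lemma A.1 for $2\tau$ yields

$$
|K(z,z)|\le N^CW(z)^2\qquad(z\in\mathbb C). \tag{19}
$$

From now on, assume that (11), (16) and (19) hold.

*Step 2: the size of $\Delta$.* For $|x|\le2$ and $1/N\le t\le1$, apply (11) to $f(w)=\min\{1,(2-|w-x|/t)^+\}$. Its gradient has $L^2$ norm $\sqrt{3\pi}$. The choice $t=1/N$ shows that at most $C\sqrt{N\log N}$ zeros lie within $1/N$ of $x$. The choice $x=x_*$, $t=\delta/2$, together with $\tau\ge cNm$, shows that $\Delta$ has a zero $x_1$ within $\delta$ of $x_*$.

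Next let $\Phi_x(w)=\log\max(|x-w|,1/N)$, and apply (11) to $\Phi_x-\Phi_0$. Its gradient is at most $2N$, is at most $C|w|^{-2}$ for $|w|\ge4$, and has squared $L^2$ norm at most $C\log N$. With Lemma A.1 we obtain

$$\sum_i\Phi_x(z_i)=p_\tau(x)+b+O(\sqrt N\log N),$$

where $b$ does not depend on $x$. The sum is at least $\log|\Delta(x)|$. If $x$ avoids $\Delta$, it exceeds $\log|\Delta(x)|$ by at most $3\log N$ for each zero within $1/N$ of $x$. Thus $\tilde\Delta=e^{-b}\Delta$ satisfies, for $|x|\le2$,

$$
|\tilde\Delta(x)|\lesssim W(x),\qquad\text{and}\qquad|\tilde\Delta(x)|\gtrsim W(x)\ \text{ if $x$ avoids $\Delta$}. \tag{20}
$$

*Step 3: the upper bound.* The Christoffel–Darboux formula holds for any functional with nonsingular Hankel matrices [8, Ch. I]. It provides a polynomial $\Psi$ such that

$$
B(z,x):=(z-x)K(z,x)=\Psi(z)\tilde\Delta(x)-\tilde\Delta(z)\Psi(x). \tag{21}
$$

With $\psi=\Psi/\tilde\Delta$, this reads

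$$
K(z,x)=\tilde\Delta(z)\tilde\Delta(x)\frac{\psi(z)-\psi(x)}{z-x},\qquad K(z,z)=\tilde\Delta(z)^2\psi'(z).
$$

Choose a circle $|z|=r\in[1-1/N,1]$ that avoids $\Delta$. By (19) and (20), $|\psi'|\lesssim1$ on it. Integrating along the shorter arc gives $|\psi(z)-\psi(x)|\lesssim|z-x|$, and so (17) holds for $|z|=|x|=r$. Lemma A.1, applied in each variable, extends it to all $z,x$.

*Step 4: the lower bound.* We claim that for each $x\in\mathbb C$ there is $w$ with $|w|\le1$ and

$$
|B(w,x)|\gtrsim(1+|x|)W(w)W(x). \tag{22}
$$

Let $R_x$ be the polynomial from Lemma A.2 for $\tau$. By (15) and (16),

$$W(x)\le|\ell(R_xK(\cdot,x))|\le N^C\|K(\cdot,x)\|_\tau .$$

By Lemma A.1, each of the circles $|w|=1$ and $|w|=1-2/N$ contains a point with $|K(w,x)|\ge N^{-C}W(w)W(x)$. One of these circles is at distance at least $(1+|x|)/(4N)$ from $x$. This proves (22).

Since $\Delta(x_1)=0$, we have $B(z,x_1)=-\Psi(x_1)\tilde\Delta(z)$. So (20) and (22) imply $|\Psi(x_1)|\gtrsim W(x_1)$. Choose $x_2$ within $1/N$ of $x_*$ and avoiding $\Delta$. Then (20) gives

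$$|B(x_1,x_2)|\gtrsim W(x_1)W(x_2).$$

By (21), $B$ is a $2\times2$ determinant, so it satisfies the Plücker identity

$$
B(\sigma,w)B(x_1,x_2)=B(\sigma,x_1)B(w,x_2)-B(\sigma,x_2)B(w,x_1).
$$

Take $w$ from (22) for $x=\sigma$, and bound $B(w,x_i)$ by (17). This yields

$$(1+|\sigma|)W(\sigma)\lesssim\max_i|B(\sigma,x_i)|/W(x_i).$$

Since $|\sigma-x_i|\le2(1+|\sigma|)$, we obtain (18). ∎

## 6 Sensitivity of moments computed from Gaussian data

We can now solve Problem 1.

**Theorem 12.** *There are $C$ and $n_0$, depending only on $\rho$ and $A$, such that the following holds under Assumption 1 for $n\ge n_0$. With probability at least $1-1/n$,*

$$
\big|\log\kappa_T(\sigma)-\tfrac12\log\Lambda_T(\sigma)\big|\le C\sqrt n\log^2n\qquad\text{for all }|\sigma|\ge1. \tag{23}
$$

*In particular, for $T=3n$ and $|\sigma|=1$, on this event,*

$$
\kappa_{3n}(\sigma)=\left(\frac{\|P\|_\infty}{|P(\sigma)|}\right)^{3/2}e^{O(\sqrt n\log^2n)}.
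$$

**Proof.** Suppose first that $k$ is even, and work on the event of Proposition 11. Put $\Omega=e^{p_{\lambda+\tau}}$, and note that $\lambda+\tau$ is admissible with mass $T-n$. The definitions give

$$
W\Omega=|P|\ \text{ and }\ |P|\Omega=e^{h/2}\ \text{ on }\mathbb T,\qquad \frac{W(\sigma)}{|P(\sigma)|^2}=e^{-h(\sigma)/2}\ \text{ for }|\sigma|\ge1. \tag{24}
$$

*Upper bound.* By (15), the polynomial $\xi=SK(\cdot,\sigma)/P(\sigma)\in\mathcal P_{T-n}$ satisfies (5). Hence (6), (17) and (24) give

$$
\kappa_T(\sigma)\lesssim\|P\Omega\|_\infty\frac{W(\sigma)}{|P(\sigma)|^2}=e^{(F-h(\sigma))/2}.
$$

*Lower bound.* We show that, for $x\in\{x_1,x_2\}$ and every $\xi\in\mathcal P_{T-n}$,

$$
|L(K(\cdot,x)\xi)|\lesssim e^{-F/2}W(x)\|P\xi\|_2. \tag{25}
$$

Normalize $\|P\xi\|_2=1$, and let $w$ be within $2\delta$ of $\Gamma$. Then

$$|P(w)\xi(w)|\le\sqrt{T+1}\,(1+2\delta)^T\lesssim1.$$

Also $|P(w)|\Omega(w)\gtrsim e^{F/2}$, by (24), Lemma A.1 and the bound $|P'/P|\le Cn$ near $\mathbb T$. Therefore

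$$
|\xi(w)|\lesssim e^{-F/2}\Omega(w)\qquad\text{if }\operatorname{dist}(w,\Gamma)\le2\delta. \tag{26}
$$

This applies to the zeros $s_1,\dots,s_k$ of $S$, because $\operatorname{supp}\lambda\subset\Gamma$. With $R_{s_j}$ from Lemma A.2 for $\tau$, define

$$
\xi_0(z)=\sum_{j=1}^k\xi(s_j)\frac{S(z)R_{s_j}(z)}{(z-s_j)S'(s_j)R_{s_j}(s_j)}\in\mathcal P_{T-n}.
$$

By (26) and Lemma A.2, $|\xi_0|\lesssim e^{-F/2}\Omega$ on $\mathbb T$. By Lemma A.1 the same holds on $\mathbb C$. Since $\xi_0$ interpolates $\xi$ at the $s_j$, we have $\xi=\xi_0+S\xi_1$ with $\xi_1\in\mathcal P_N$. Then (15) gives

$$
L(K(\cdot,x)\xi)=L(K(\cdot,x)\xi_0)+\xi_1(x).
$$

The first term has modulus $\lesssim e^{-F/2}W(x)$, by (16), (17) and (24). For the second, take a circle about $x$ with radius in $[1/N,2/N]$ that avoids $S$. On this circle, (26) and Lemmas A.1 and A.2 give

$$|\xi_1|=|\xi-\xi_0|/|S|\lesssim e^{-F/2}W\lesssim e^{-F/2}W(x).$$

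The maximum principle gives the same bound at $x$, which proves (25).

If $\xi$ satisfies (5), the left side of (25) equals $|K(\sigma,x)|/|P(\sigma)|$. Choose $x$ according to (18). Then (6) and (24) give $\kappa_T(\sigma)\gtrsim e^{(F-h(\sigma))/2}$. Together with Lemma 7, the two bounds prove (23) for even $k$.

For odd $k$, apply this result to $T-1$ and $T+1$, with $A+1$ in place of $A$. Then use $\kappa_{T+1}\le\kappa_T\le\kappa_{T-1}$ and statement 3 of Lemma 7. The total failure probability is at most $CN^{-2}\le1/n$. ∎

**Remark 13.** The exponent depends neither on the numerator $Q$ nor on the spectrum $\varphi$, within Assumption 1. It also governs moment matching of any fixed order $j$. Indeed, for even $k$ the row $\alpha_\sigma=PSK(\cdot,\sigma)/P(\sigma)^2$ is analytic in $\sigma$ off the poles, and $\alpha_\sigma J=\nabla G(\sigma)$. Differentiating in $\sigma$ and using Cauchy's estimate on a circle of radius $1/N$ extends the upper bound to $G^{(j)}(\sigma)$. So the largest sensitivity among $G(\sigma),\dots,G^{(j)}(\sigma)$ obeys (23), with $C$ depending also on $j$.

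The next result solves Problem 2.

**Theorem 14.** *Let Assumption 1 hold with $n\ge n_0$, and let $\nu$ be given by (1). With probability at least $1-1/n$, the following statements hold.*

1. *If $T\ge3\max_{\mathbb T}\nu$, then $\kappa_T(\sigma)\le\exp(C\sqrt n\log^2n)$ for all $|\sigma|\ge1$.*
2. *If $|\sigma|=1$, $0<\varepsilon\le1$ and $T\le3\nu(\sigma)-\varepsilon n$, then $\kappa_T(\sigma)\ge\exp(c\varepsilon^2n-C\sqrt n\log^2n)$.*

**Proof.** By Theorem 12, it suffices to estimate $\Lambda_T$.

In the first case, $\lambda=(T-3\nu)m$ has the properties in Lemma 6, with $h\equiv0$. Lemma 7 gives $\Lambda_T\le N^C$, after passing to $T+1$ if $k$ is odd.

In the second case, note that $\nu$ is $Cn$-Lipschitz on $\mathbb T$. Hence $\eta=\lambda+3\omega-Tm\ge\frac12\varepsilon n\,m$ within distance $r=c\varepsilon$ of $\sigma$. Formula (8) with $x=\sigma$ gives $F\ge h(\sigma)+c\varepsilon^2n$. Now apply statement 1 of Lemma 7. ∎

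For a repeated pole, the whole transition can be computed in closed form.

**Example 15.** Let $P=(z-a)^n$ with $0<a<1$, and consider the static gain $G(1)$. The threshold is $T=3n(1+a)/(1-a)$. Suppose that $k$ is even and that $x=T/(3n)$ lies strictly between $1$ and $(1+a)/(1-a)$. Define $s\in(0,1)$ by

$$(1-a)^2+4as^2=(1+a)^2/x^2.$$

Consider the arc $\{e^{i\theta}:\sin(\theta/2)\ge s\}$, where $0\le\theta\le2\pi$. Let $m_0,m_a$ be its harmonic measures seen from $0$ and $a$, and let $g_0,g_a$ be the corresponding Green functions of its complement. The classical formulas, on and off the arc respectively, are

$$
\frac{dm_0}{dm}=\frac{\sin(\theta/2)}{\sqrt{\sin^2(\theta/2)-s^2}},\qquad g_0(e^{i\theta})=\operatorname{arcosh}\frac{|\cos(\theta/2)|}{\sqrt{1-s^2}}.
$$

The map $z\mapsto(z-a)/(1-az)$ sends the arc to the one with parameter $xs$. Substitution shows that $dm_a/dm_0$ on the arc and $\partial_\theta g_a/\partial_\theta g_0$ off it both equal $(1+a)^2/(x|e^{i\theta}-a|^2)$. This ratio is at most $x$ on the arc and at least $x$ off it.

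It follows that $\lambda=Tm_0-3n\,m_a$ has mass $k$, and its density on the arc is

$$
T\,\frac{4a\sin(\theta/2)\sqrt{\sin^2(\theta/2)-s^2}}{|e^{i\theta}-a|^2}\in[0,T].
$$

On $\mathbb T$, the function $h$ equals a constant minus $3n\,g_a-Tg_0$. The latter is nonnegative and vanishes on the arc, so $\lambda$ has the properties in Lemma 6. Hence, with probability at least $1-1/n$,

$$
\frac1n\log\kappa_T(1)=\frac32\big(\operatorname{artanh}(xs)-x\operatorname{artanh}s\big)+O\Big(\frac{\log^2n}{\sqrt n}\Big).
$$

For $a=1/2$, this formula and Theorems 12 and 14 give the following limits in probability.

| $T$ | $\lim\kappa_T(1)^{1/n}$ |
|---|---|
| $3n$ | $3^{3/2}\approx5.20$ |
| $6n$ | $\approx1.43$ |
| $9n$ | $1$ |

In all three cases the data are almost surely informative for system identification.

## 7 Conclusion

For stationary Gaussian data from a minimal system with a fixed stability margin, we have determined the exponential rate at which exact moment computation amplifies output errors, for record lengths proportional to the order. The count of $3n$ samples has a frequency-wise counterpart. To avoid exponential amplification, the record must be as long as $3\nu(\sigma)$ at every frequency, up to $o(n)$.

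The results concern first-order errors and an unknown initial state, and they do not restrict biased estimators. They do not cover experiments started from rest or inputs from low-order signal generators. We have not proved that the sensitivity above the threshold is polynomial in $n$. That question and the multivariable case remain open.

## A Auxiliary results

Recall that $\Phi_x(w)=\log\max(|x-w|,1/N)$.

**Lemma A.1.** *Let $\mu$ be admissible. Then $p_\mu$ is continuous and, for all $x,x'\in\mathbb C$,*

$$
\Big|\int\Phi_x\,d\mu-p_\mu(x)\Big|\le C,\qquad|p_\mu(x)-p_\mu(x')|\le C(1+|x-x'|N\log N).
$$

*If $f$ is a polynomial with $\deg f\le\mu(\mathbb T)$ and $1-2/N\le r\le1$, then*

$$
|f|\le\|f\|_\mu e^{p_\mu}\ \text{ on }\mathbb C,\qquad\|f\|_\mu\le N^C\max_{|z|=r}|f|e^{-p_\mu},\qquad\|f\|_\mu\le N^C\|fe^{-p_\mu}\|_2 .
$$

**Proof.** A disc of radius $t$ has $\mu$-measure at most $CNt$, and $\mu(\mathbb T)\le CN$. Hence

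$$
\int\log^+\frac t{|x-w|}\,d\mu(w)\le CNt,\qquad\int\frac{d\mu(w)}{\max(|x-w|,1/N)}\le CN\log N. \tag{A.1}
$$

The first bound gives continuity of $p_\mu$ and its comparison with $\int\Phi_x\,d\mu$. The second bounds the gradient of $x\mapsto\int\Phi_x\,d\mu$, which gives the estimate on $p_\mu(x)-p_\mu(x')$.

The function $|f|e^{-p_\mu}$ is continuous, subharmonic off $\mathbb T$, and bounded at infinity. The maximum principle gives the first inequality for $f$. For the second, apply the first to the polynomial $f(r\,\cdot)$ at the point $z/r$, and use the estimate on $p_\mu(x)-p_\mu(x')$. For the third, take $r=1-1/N$ and bound the subharmonic function by its Poisson integral, whose kernel is at most $2N$. ∎

**Lemma A.2.** *Let $\mu$ be admissible, with mass an even integer $d$. There is a real monic polynomial $R$ of degree $d$, with simple zeros in $(1-1/N)\operatorname{supp}\mu$, such that:*

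1. *$|R|\le N^Ce^{p_\mu}$ on $\mathbb C$.*
2. *$|R(x)|\ge N^{-C}e^{p_\mu(x)}$ if $x$ avoids $R$.*
3. *$|R'(s)|\ge N^{-C}e^{p_\mu(s)}$ at every zero $s$.*

*Moreover, for each $x\in\mathbb C$ there is $R_x\in\mathcal P_d$ with $\|R_x\|_\mu\le N^C$ and $|R_x(x)|\ge e^{p_\mu(x)}$.*

**Proof.** For $1\le j\le d/2$, let $\theta_j\in(0,\pi)$ be the smallest angle for which the arc from $1$ to $e^{i\theta_j}$ has mass $j-\frac12$. Let $R$ have the zeros $re^{\pm i\theta_j}$, where $r=1-1/N$. The arc between consecutive angles has mass one, so the zeros are $c/N$-separated. The distribution functions of these angles and of $\mu$ differ by at most one.

The function $\theta\mapsto\Phi_x(re^{i\theta})$ has total variation at most $2\log(1+2N)$. Moreover,

$$|\Phi_x(rw)-\Phi_x(w)|\le \frac{C}{N\max(|x-w|,1/N)}\qquad(w\in\mathbb T).$$

Integration by parts, (A.1) and Lemma A.1 therefore give

$$
\sum_{R(s)=0}\Phi_x(s)=p_\mu(x)+O(\log N).
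$$

This sum is at least $\log|R(x)|$, which proves statement 1. Its terms differ from $\log|x-s|$ only for the at most $C$ zeros within $1/N$ of $x$. If $x$ avoids $R$, each difference is $O(\log N)$, which proves statement 2. If $x$ is a zero, the same argument with its own term omitted proves statement 3.

Finally, choose $t\in[0,1/N]$ such that $x+t$ avoids $R$. By statements 1 and 2 and Lemma A.1, a multiple $R_x(z)=N^CR(z+t)$ has the required properties. ∎
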